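# Generational Training Beats Every Fixed Linear Head: An Exponential Separation for Exact Softmax Policy Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Generational training repeatedly distills a reinforcement learning agent into a new architecture. Experiments suggest that such a curriculum can succeed where training from scratch fails, but this might only mean that the right fixed architecture was never tried. We show that this explanation is false in the worst case for softmax policy gradient with exact, unregularized gradients.

First, for *every* linear output head over $n$ actions, there is a one-state MDP with horizon polynomial in $n$ on which training needs $2^{\Omega(n)}$ steps, as long as learning rates and features are polynomially bounded. This covers all log-linear policies, all linearized networks, and ReLU networks of any width and depth whose head starts at zero. Neither a population nor accurate re-distillation into the same head helps.

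Second, a curriculum of random diagonal heads over one-hot state features solves every finite MDP in time polynomial in the number of actions, the horizon, the inverse accuracy and the inverse of the smallest starting probability. Among polynomially conditioned diagonal heads, $\Theta(\log n)$ distinct architectures are necessary and sufficient.

## 1 Introduction

Policy gradient methods are central to modern Reinforcement Learning (RL), and their success depends heavily on hyperparameters and network design. Population-Based Training (PBT) (Jaderberg et al., 2017) adapts hyperparameters during a run by copying weights between agents, which ties the run to one architecture. Bayesian Generational PBT (BG-PBT) (Wan et al., 2022) removes this restriction by periodically distilling its best agents into newly drawn networks.

Wan et al. report two findings that their theory does not address. The method finds schedules of networks that appear hard to train from scratch. In addition, distilling into *randomly drawn* architectures works well, whereas distilling into the *same* architecture does not. Their regret bound excludes distillation, and they list the lack of a guarantee across generations as a limitation.

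We ask whether changing the architecture can achieve something that no fixed choice can. Tabular softmax policy gradient can take exponential time (Li et al., 2023). However, a lower bound for one parameterization leaves open that better features or a deeper network would remove the problem. To separate curricula from fixed architectures, one must defeat each architecture in a class and then succeed with a schedule from that class.

We do so for softmax policies with a linear output head, trained with exact gradients of the unregularized return. Our contributions are as follows:

1. We prove an exponential lower bound for **every linear head**, with no assumption on its dimension, rank or conditioning. The head may sit on any trainable backbone with bounded nonnegative features. The hard MDP has one state (Theorem 4.1).
2. We prove that generational training with **random diagonal heads** over one-hot features takes polynomial time on every finite MDP whose start distribution gives each state inverse-polynomial mass. One student per generation suffices (Theorem 3.1).
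3. We determine **how much diversity is needed**. For $n$ actions and polynomially conditioned diagonal heads, the answer is $\Theta(\log n)$ architectures (Theorems 3.1 and 4.3).

## 2 Preliminaries

**Reinforcement Learning.** We consider finite MDPs with actions $\{1,\dots,n\}$, discount $\gamma$ and horizon $H=1/(1-\gamma)$. An action may end the episode, and we do not count the terminal state. Rewards are scaled so that $Q^\pi\in[0,1]$ for all policies. We write $V^\pi$ for the value, $A^\pi=Q^\pi-V^\pi$ for the advantage, $J(\pi)$ for the return from the start distribution, and $J^*$ for its maximum.

Let $\mu$ be the smallest starting probability of a state. The occupancy $d^\pi(s)=\sum_t\gamma^t\Pr(s_t=s)$ lies in $[\mu,H]$. If $\pi(\cdot|s)=\operatorname{softmax}z(s)$, the gradient of $J$ with respect to the logits is
$$\delta(s,a)=d^\pi(s)\,\pi(a|s)\,A^\pi(s,a).$$
A *mode* of $\pi$ is a deterministic policy that takes a most likely action in each state. We write $\operatorname{osc}(r)=\max_a r_a-\min_a r_a$.

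**Architectures.** A *head* is a fixed matrix $\Phi$ whose rows $\phi_1,\dots,\phi_n$ have norm at most 1. A *backbone* supplies features $h(s)$ with nonnegative entries and norm at most $R$. The logits are
$$z(s)=b(s)+\Phi Wh(s),$$
where $W$ is trained from zero and $b(s)$ are the initial logits. There are two main examples.

- With $\Phi=I$, we obtain the usual output layer of a ReLU network of any width and depth.
- On a single state with $h\equiv1$, we obtain every log-linear policy. This includes every network linearized at initialization and every fixed positive semidefinite preconditioner.

A head is *diagonal* with *gains* $k_a$ if $\Phi\Phi^\top=\operatorname{diag}(k_1,\dots,k_n)$.

**Population-Based Training.** Within a generation, each agent follows
$$W_t=\sum_{u<t}\eta_{t,u}\sum_s\Phi^\top\delta_u(s)\,h_u(s)^\top,\qquad 0\le\eta_{t,u}\le\bar\eta. \tag{1}$$
This includes gradient ascent on $W$ with learning-rate schedules, momentum and weight decay. The features $h_t$ may change arbitrarily between steps, so the backbone can use any optimizer. An agent may be replaced at any time by a copy of another, whose history it inherits. Our lower bounds allow any population size and any selection rule, even one that knows the MDP.

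**Problem Setup.** A *run* is a sequence of generations. At the start of each, every agent receives a head, sets $W=0$, and obtains $b$ by distilling a target policy $\bar\pi$. Its *distillation error* is $\max_s\operatorname{osc}(b(s)-\log\bar\pi(\cdot|s))$. Let $\xi_g$ be the largest error in generation $g$. We consider two kinds of run.

- In a **soft run**, each target is a mixture of the uniform policy and policies from earlier generations, and $\sum_g\xi_g\le1/2$. A soft run with one generation is ordinary training from scratch.
- In a **hard run with tolerance $\xi$**, every $\xi_g\le\xi$ and each target is a smoothed hard label
$$\bar\pi(a|s)=(1-n\nu)\mathbf 1\{a=x(s)\}+\nu,\qquad 0<\nu\le 1/(2n). \tag{2}$$
Here $x$ is either the constant action 1 or a mode of a policy from an earlier generation.

For fixed features, this describes accurate distillation followed by further training. For a changing backbone, it idealizes the transferred logits as a fixed offset.

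The *length* $T$ of a run is the sum, over generations, of the number of steps in the longest history. Its *budget* is $T\bar\eta R^2$.

## 3 Generational Training with Random Heads

### 3.1 Adapting Heads across Generations

We use one-hot state features. An architecture is a set $U$ of *fast* actions. Its head is diagonal, with gain 1 on $U$ and a small gain $\lambda$ elsewhere.

A distribution $\mathcal D$ over such sets is *$p$-separating* if $\Pr(a\in U,\ a'\notin U)\ge p$ for all $a\ne a'$. Tossing a fair coin for each action gives $p=1/4$. A smaller search space $\mathcal Y$ consists of the $2\lceil\log_2n\rceil$ sets obtained by fixing one binary digit of $a-1$. The uniform distribution on $\mathcal Y$ has $p\ge1/|\mathcal Y|$.

Given an accuracy $\varepsilon\in(0,1)$, set
$$\zeta=\frac{\mu\varepsilon}{512H},\quad \nu=\frac{\zeta}{2nH},\quad N=\Big\lceil\frac{12H^2}{\mu\varepsilon\nu}\Big\rceil,\quad \lambda=\frac1N,\quad \tau=\frac{\lambda\mu^2\zeta^2}{6n^2H^3}.$$
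For a tolerance $\xi\in(0,\nu]$, let $N_0=\big\lceil\frac{H}{\mu\lambda\nu^4}\log\frac{\log(1/\nu)}{\xi}\big\rceil$. All updates use learning rate $1/H$.

> **Algorithm 1: Generational training with random heads**
>
> **Input:** population size $B$, number of generations $G$, distribution $\mathcal D$.
>
> Initialize the incumbent $x$ to the constant action 1. In each generation, each of the $B$ students independently does the following:
>
> 1. Draw $U\sim\mathcal D$ and start with zero logits.
> 2. **Distill:** take $N_0$ gradient steps on $\sum_s d^\pi(s)\,\mathrm{KL}(\bar\pi(\cdot|s)\,\|\,\pi(\cdot|s))$, with $\bar\pi$ from (2) and $d^\pi$ held fixed within each step.
> 3. **Train:** run policy gradient until the first $t\ge N$ with $J(\pi_{t+1})-J(\pi_t)\le\tau$.
> 4. Propose a mode of $\pi_t$.
>
> At the end of the generation, replace $x$ by the best proposal if its return is higher.

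Consider a state where the incumbent's action has probability close to 1. With equal gains, the many poor actions together push its logit up much faster than one rare, better action can rise. If the incumbent's action is slow and the better action is fast, this race is reversed. A separating distribution arranges this without knowing either action.

### 3.2 Theoretical Properties

**Theorem 3.1.** *Consider any finite MDP with $\mu>0$, with exact gradients and returns. Let $\mathcal D$ be $p$-separating with $p>0$, let $p_B=1-(1-p)^B$, and let $\beta\in(0,1)$. After*
$$G=\Big\lceil\frac{256H}{\mu\,p_B}\log\frac1{\varepsilon\beta}\Big\rceil$$
*generations, Algorithm 1 has $J(x)\ge J^*-\varepsilon$ with probability at least $1-\beta$. Each student takes at most $N_0+N+1/\tau+1$ steps, which is polynomial in $n$, $H$, $1/\mu$, $1/\varepsilon$ and $\log(1/\xi)$.*

With fair coins, $G$ has no explicit dependence on $n$, even for $B=1$. The search therefore does not enumerate actions. The proof is in App. C.

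## 4 Comparison against Fixed Architectures

**Every Fixed Head.** Our main result shows that the change of head cannot be replaced by a better fixed design.

**Theorem 4.1.** *Let $n\ge4$ and let $\Phi$ be any head. There is a one-state MDP with $H=6000n^9$ and $J^*=1$ that has the following property. Consider any soft run, or any hard run with tolerance $1/(32n^3)$, that uses only the head $\Phi$ and has budget at most $2^n$. Then every policy of the run has return at most $0.51$. In a hard run, so does every mode of these policies.*

The MDP depends only on $\Phi$. Taking $\Phi=I$, one MDP therefore defeats all ReLU backbones at once, including those designed with knowledge of it. The theorem also applies when the head can represent every positive policy, and there is no unvisited state to discover.

The proof, in App. B, confines the logit of the optimal action $j$ below an average of the others, up to a constant. For a distribution $q$ on the other actions, let
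$$F_q(z)=z_j-\sum_{a\ne j}q_az_a .$$
A gradient step changes $F_q$ by a negative multiple of the covariance between the rewards and certain scores determined by $\Phi$. We order the rewards like these scores. Then $F_q$ can rise only when the policy is exponentially concentrated, and there it rises exponentially slowly. A geometric argument supplies suitable distributions $q$ for every head.

**Searching for a Static Architecture.** A practitioner could train every member of the search space separately and keep the best. This also fails.

**Corollary 4.2.** *For $n\ge4$, there is an MDP with $S=|\mathcal Y|$ states, uniform start distribution and $J^*=1$ on which the following hold, with one-hot features.*

- *Algorithm 1 with $\mathcal D$ uniform on $\mathcal Y$ reaches return $1-1/(4S)$ in $\mathrm{poly}(n)$ steps with probability at least $0.99$.*
- *Every run as in Theorem 4.1 that uses a single head from $\mathcal Y$ has return at most $1-0.49/S$. This includes Algorithm 1 with $\mathcal D$ a point mass.*

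*Proof.* Fix $H=6000n^9$, $\mu=1/S$, $\varepsilon=1/(4S)$ and $\xi=\nu$. These determine the heads in $\mathcal Y$. Take the disjoint union of their $S$ hard MDPs. Theorem 3.1 gives the first claim. With one-hot features the states evolve separately, so Theorem 4.1 applies at the state built for the head in use. ∎

**Size of the Search Space.** A curriculum of too few diagonal heads fails under every schedule.

**Theorem 4.3.** *Fix an integer $C\ge1$ and let $n$ be sufficiently large. Take any set of at most $\log n/(2\log(8C))$ diagonal heads with gains in $[n^{-C},1]$. There is a one-state MDP with $H=11n^2$ and $J^*=1$ that has the following property. Consider any soft run, or any hard run with tolerance $n^{-C-3}$, that uses these heads in any order and has budget at most $2^{n^{1/4}}$. Then every policy of the run has return at most $0.51$.*

For $H=11n^2$, $\mu=1$ and constant $\varepsilon$, Algorithm 1 has $\lambda\ge n^{-10}$ for large $n$. Its $2\lceil\log_2n\rceil$ heads are therefore optimal in number, up to a constant factor, among diagonal heads with gains in $[n^{-10},1]$.

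## 5 Related Work

**Generational Training and Distillation.** Czarnecki et al. (2018) use hand-designed curricula of agents, Igl et al. (2021) distill into fresh networks, and Stooke et al. (2021) combine generations with PBT. From Wan et al. (2022) we take randomly drawn architectures and ending a generation when the return stagnates. Their guarantee, like that of Parker-Holder et al. (2020), treats training as a black-box function. Czarnecki et al. (2019) show that tabular on-policy distillation converges. Lemma C.1 gives the rate we need.

**Lower Bounds for Policy Gradient.** The closest result is that of Li et al. (2023). They prove a bound of $|\mathcal S|^{2^{\Omega(H)}}$ steps for the tabular head, with three actions and a small constant learning rate. Their dependence on the horizon is stronger than ours. Our bound uses many actions, but it holds for every head and allows feature learning. Mei et al. (2020) show that softmax is slow to leave a poor initialization. Lattimore (2026) studies a noise-driven race between two good arms among many bad ones, which resembles the race in §3.1.

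Mei et al. (2023) give bandits on which particular linear features fail. They also use agreement between the order of the rewards and the order of a linear score to prove convergence. We use the same covariance principle in reverse, choosing rewards to suit an arbitrary head.

**Other Remedies.** Log-barrier regularization and natural gradients give polynomial guarantees in the tabular case (Agarwal et al., 2021). Another approach replaces the softmax (Mei et al., 2020; Labbi et al., 2026). These change the objective, the update or the output map, and fall outside our setup. Theorem 4.1 shows that no fixed linear reparameterization can substitute for them.

## 6 Conclusion & Discussion

For exact softmax policy gradient, every fixed linear head has an exponentially hard instance, while random changes of head give a polynomial guarantee. In this model, re-distilling into a static head fails and distilling into random heads succeeds. This is the qualitative pattern of the ablation in Wan et al. (2022).

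**Limitations & Future Work.** We analyze a model of generational training, and the results are not guarantees for BG-PBT itself. That method uses sampled PPO updates, mixes the distillation and RL losses, and varies width and depth, whereas our curriculum varies output gains.

The lower bounds do not cover entropy bonuses, a KL term during RL training, or adaptive optimizers on the head. For a changing backbone they need nonnegative features and a zero-initialized head. The upper bound needs one-hot features and full start coverage. Our polynomials have high degree. We leave open whether a constant number of non-diagonal heads can suffice.

# Supplementary Material

## A Primer

The performance difference lemma (Kakade and Langford, 2002) states that, for any start distribution and any policies $\pi,\pi'$,
$$J(\pi')-J(\pi)=\sum_sd^{\pi'}(s)\sum_a\pi'(a|s)A^\pi(s,a). \tag{3}$$
Since $\sum_sd^{\pi'}(s)\le H$ and $Q^\pi\in[0,1]$, it implies
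$$J^*-J(\pi)\le H\max_{s,a}A^\pi(s,a),\qquad \|V^{\pi'}-V^\pi\|_\infty\le H\max_s\mathrm{TV}\big(\pi'(\cdot|s),\pi(\cdot|s)\big). \tag{4}$$
We also use the identity
$$\operatorname{Cov}_P(v,\ell)=\sum_{a<a'}P_aP_{a'}(v_a-v_{a'})(\ell_a-\ell_{a'}). \tag{5}$$
We write $\mathbf e_a$ for the point mass at $a$.

## B Lower Bounds

Throughout this appendix, $n\ge4$.

### B.1 The One-State MDP

Fix an action $j$ and numbers $v_a\in[0,1/2]$ for $a\ne j$. Action $a\ne j$ pays $v_a$ and ends the episode. Action $j$ pays $1/H$ and stays in the state. Always playing $j$ is optimal, with return 1.

Put $v_j=1$. Solving the Bellman equation gives
$$J(\pi)=\frac{\pi_j/H+\sum_{a\ne j}\pi_av_a}{\pi_j/H+\sum_{a\ne j}\pi_a}=\sum_aP_av_a,\qquad P=\operatorname{softmax}\big(z-(\log H)\,\mathbf e_j\big).$$
Hence $\delta_a=P_a(v_a-J)$.

For a distribution $q$ on the actions other than $j$, define
$$\phi_q=\sum_aq_a\phi_a,\qquad \ell^q_a=\langle\phi_q-\phi_j,\phi_a\rangle.$$
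We call $\ell^q$ the *scores*. With $K=\Phi\Phi^\top$, we have
$$F_q(K\delta)=\Big\langle\phi_j-\phi_q,\sum_a\delta_a\phi_a\Big\rangle=-\operatorname{Cov}_P(v,\ell^q). \tag{6}$$

### B.2 Traps

**Definition B.1.** Let $c,\theta,\omega\in(0,1)$. Take $j\ne1$, rewards $v$ as above, and a set $\mathcal Q$ of distributions on the actions other than $j$. These form a *$(c,\theta,\omega)$-trap* for $\Phi$ if the following hold.

- **(T1)** There is $L\in[0,4]$ such that every $q\in\mathcal Q$ satisfies $\operatorname{osc}(\ell^q)\le L$ and
$$(v_a-v_{a'})(\ell^q_a-\ell^q_{a'})\ge cL\quad\text{whenever }a,a'\ne j\text{ and }v_a\ne v_{a'}.$$
- **(T2)** For every $i\ne j$, some $q\in\mathcal Q$ gives mass at most $\theta$ to $\{a:v_a=v_i\}$.
- **(T3)** Some $q^\circ\in\mathcal Q$ has $q^\circ_a\ge\omega$ for every $a\ne j$.

**Lemma B.2.** *Take a trap and $H\ge4en/c$. If $F_q(z)\le1$ for all $q\in\mathcal Q$, then at the logits $z$,*
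$$J\le\tfrac12+e/H\qquad\text{and}\qquad F_q(K\delta)\le c\,4^{-1/\theta}\quad\text{for all }q\in\mathcal Q.$$

*Proof.* The hypothesis says that
$$P_j\le\frac eH\prod_{a\ne j}P_a^{q_a}\quad\text{for all }q\in\mathcal Q. \tag{7}$$
Thus $P_j\le e/H$, which bounds $J$.

Let $i$ maximize $P_a$ over $a\ne j$. By (7), $P_j\le P_i$, so $P_i\ge1/n$. Let $m$ be the total $P$-mass of the actions $a\ne j$ with $v_a\ne v_i$. Applying (7) to the distribution given by (T2) yields $P_j\le(e/H)m^{1-\theta}$.

Now fix any $q\in\mathcal Q$ and expand (6) using (5). Pairs containing $j$ contribute at least $-LP_j$ to the covariance. All other pairs contribute nonnegatively, and those containing $i$ contribute at least $cLm/n$. Therefore
$$F_q(K\delta)\le L\Big(\frac eH\,m^{1-\theta}-\frac cn\,m\Big).$$
The right side can be positive only if $m^\theta<en/(cH)\le1/4$. In that case $m^{1-\theta}\le4\cdot4^{-1/\theta}$, so it is at most
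$$\frac{4eL}{H}\,4^{-1/\theta}\le\frac{Lc}{n}\,4^{-1/\theta}\le c\,4^{-1/\theta}.\qquad∎$$

**Proposition B.3.** *Suppose the same $(j,v,\mathcal Q)$ is a $(c,\theta,\omega)$-trap for every head used in a run, and $H\ge4en/c$. Suppose the run is soft, or hard with tolerance $\omega/4$, and has budget at most $\frac{\omega}{2c}4^{1/\theta}$. Then all its policies have return at most $1/2+e/H$. In a hard run, $j$ is never a mode.*

*Proof.* By (1), along any history within a generation,
$$z_t=b+\sum_{u<t}\eta_{t,u}\langle h_u,h_t\rangle\,K\delta_u .$$
The coefficients lie in $[0,\bar\eta R^2]$. Put $\rho=\bar\eta R^2c\,4^{-1/\theta}$, so that $T\rho\le\omega/2$. If all earlier iterates satisfy the hypothesis of Lemma B.2, then linearity of $F_q$ gives
$$F_q(z_t)\le F_q(b)+t\rho\quad\text{for all }q\in\mathcal Q. \tag{8}$$
Note also that $F_q$ is unchanged by adding a constant to all logits, and that $F_q(r)\le\operatorname{osc}(r)$.

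*Soft runs.* For $f\ge0$, the condition $F_q(\log\pi)\le f$ reads $\pi_j\le e^f\prod_a\pi_a^{q_a}$. The geometric mean is concave, so this defines a convex set of policies. The set contains the uniform policy. Forming a target therefore preserves any bound $f\ge0$ satisfied by all earlier policies, and distillation adds at most $\xi_g$. By induction over generations and steps, using (8), every iterate has
$$F_q\le\sum_g\xi_g+T\rho\le1.$$

*Hard runs.* We show by induction that no label equals $j$. This holds initially because $j\ne1$. For a label $x\ne j$, the target (2) has logits $\Lambda\mathbf e_x$ up to a constant, where $\Lambda\ge\log(n+1)\ge1$. Hence $F_q(b)\le-q_x+\omega/4$. By induction on $t$, (8) gives
$$F_q(z_t)\le-q_x+3\omega/4\le1\quad\text{for all }q\in\mathcal Q.$$
For $q^\circ$, the middle expression is negative. So $z_j$ is strictly below some other logit, and $j$ is not a mode.

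In both cases Lemma B.2 bounds the return. ∎

### B.3 Every Head Has a Trap

**Lemma B.4.** *Every head has a trap with $c=1/(512n^8)$, $\theta=2/n$ and $\omega=1/(8n^3)$.*

*Proof.* Let $D\le2$ be the diameter of $\{\phi_a\}$, and take $L=D^2$. By Cauchy–Schwarz, $\operatorname{osc}(\ell^q)\le L$ for every $q$. If $D=0$, all scores vanish and the trap of any other head works. Otherwise we may rescale so that $D=L=1$. Put $\sigma=1/(8n^2)$.

**Case 1: all pairwise distances are at least $\sigma$.** Take $j=n$ and $M=n-1$. Draw $X_1,\dots,X_M$ independently and uniformly from $[0,1]$, with average $\bar X$, and set
$$q_a=\frac1M\Big(1+\frac{X_a-\bar X}2\Big).$$
This is a distribution with entries in $[\frac1{2M},\frac3{2M}]\subseteq[\omega,\theta]$. If $\bar\phi$ is the average of $\phi_1,\dots,\phi_M$, then
$$\phi_q=\bar\phi+\frac1{2M}\sum_{a\le M}X_a(\phi_a-\bar\phi).$$

For distinct $a,a'\le M$, the difference $\ell^q_a-\ell^q_{a'}$ is affine in $X$. The coefficients of $X_a$ and $X_{a'}$ differ by $\|\phi_a-\phi_{a'}\|^2/(2M)$, so one of them has modulus at least $\sigma^2/(4n)$. Conditioning on the other variables gives
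$$\Pr\Big(|\ell^q_a-\ell^q_{a'}|<\frac{\sigma^2}{4n^3}\Big)\le\frac2{n^2}.$$
There are fewer than $n^2/2$ pairs, so some $q$ separates all of them by at least $\sigma^2/(4n^3)$.

Fix this $q$ and let $\mathcal Q=\{q\}$. Let $v_a$ be the rank of $\ell^q_a$ among $\ell^q_1,\dots,\ell^q_M$ in increasing order, divided by $2n$. Each product in (T1) is at least $\sigma^2/(8n^4)=c$. The rewards are distinct, so the bounds on $q_a$ give (T2) and (T3).

**Case 2: two actions $j\ne j'$ have $\|\phi_j-\phi_{j'}\|<\sigma$.** Name them so that $j\ne1$. Let $\phi_i$ be farthest from $\phi_j$, so that $\|\phi_i-\phi_j\|\ge1/2$. Put
$$t_a=\langle\phi_i-\phi_j,\phi_a-\phi_j\rangle.$$
Then $t_i\ge1/4$ and $t_{j'}\le\sigma\le1/8$. The sorted numbers $(t_a)_{a\ne j}$ therefore have a gap of length at least $1/(8n)$ between $t_{j'}$ and $t_i$. Set $v_a=1/2$ above this gap and $v_a=0$ below it.

Let $\mathcal Q$ consist of
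$$q=\theta\,\mathbf e_i+(1-\theta)\,\mathbf e_{j'},\qquad q^\circ=(1-\sigma)\,\mathbf e_i+\sigma\operatorname{Unif}\{a\ne j\}.$$
If $v_a=1/2$ and $v_{a'}=0$, then
$$\ell^q_a-\ell^q_{a'}\ge\frac\theta{8n}-\sigma=\sigma,\qquad \ell^{q^\circ}_a-\ell^{q^\circ}_{a'}\ge\frac{1-\sigma}{8n}-\sigma\ge\sigma.$$
Since $\sigma/2\ge c$, (T1) holds. The distribution $q$ gives mass $\theta$ to reward $1/2$, and $q^\circ$ gives mass at most $\sigma\le\theta$ to reward 0. This proves (T2). Finally, $q^\circ_a\ge\sigma/n=\omega$, which is (T3). ∎

### B.4 Proof of Theorem 4.1

Use the trap of Lemma B.4. Its parameters satisfy
$$\frac{4en}c\le6000n^9,\qquad\frac\omega4=\frac1{32n^3},\qquad\frac\omega{2c}\,4^{1/\theta}\ge2^n.$$
Proposition B.3 bounds every return by $1/2+e/H\le0.51$. A mode other than $j$ has return at most $1/2$. ∎

### B.5 Proof of Theorem 4.3

Split $[n^{-C},1]$ into $8C$ intervals whose endpoints have ratio $n^{1/8}$. Classify each action by the intervals containing its gains in the given heads. There are at most $\sqrt n$ classes, so some class $E$ has at least $\sqrt n$ actions.

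Choose distinct $i,j\in E$ with $j\ne1$. Let $E'=E\setminus\{i,j\}$, so that $|E'|\ge\sqrt n/2$. Set $v_i=1/2$, and $v_a=0$ for all $a\notin\{i,j\}$. Put $\theta=n^{-1/4}$ and $\omega=n^{-C-2}$. Let $\mathcal Q=\{q,q^\circ\}$, where

- $q=\theta\,\mathbf e_i+(1-\theta)\operatorname{Unif}(E')$;
- $q^\circ$ puts mass $\omega$ on each $a\notin\{i,j\}$ and the rest on $i$.

Conditions (T2) and (T3) are immediate.

For any of the given heads, $\ell^q_a=k_aq_a$ for $a\ne j$ and $\ell^q_j=-k_j$, and likewise for $q^\circ$. Since $\omega\le k_i/n^2$, both score vectors have oscillation at most
$$L:=2\max_{a\in E}k_a\le\min\{2,\ 2n^{1/8}k_i\}.$$
For $a\notin\{i,j\}$ and large $n$,
$$\ell^q_i-\ell^q_a\ge k_i\big(n^{-1/4}-2n^{-3/8}\big)\ge\tfrac12k_in^{-1/4},\qquad \ell^{q^\circ}_i-\ell^{q^\circ}_a\ge\tfrac12k_i.$$
The products in (T1) are thus at least $Ln^{-3/8}/8\ge L/n$.

We have obtained one trap for all the heads, with $c=1/n$. Since $11n^2\ge4en/c$ and $n^{-C-3}\le\omega/4$, Proposition B.3 applies up to budget $\frac12n^{-C-1}4^{n^{1/4}}$. This exceeds $2^{n^{1/4}}$ for large $n$. ∎

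## C Guarantees for Algorithm 1

Throughout, $\eta=1/H$ and $K=\operatorname{diag}(k_a)$ with $k_a\in\{\lambda,1\}$. In particular, $\mu/H\le\eta d^\pi(s)\le1$.

### C.1 Transfer between Generations

**Lemma C.1.** *After $N_0$ distillation steps, the distillation error is at most $\xi$.*

*Proof.* Fix a state. The update is $z\leftarrow z+\eta d^\pi(s)K(\bar\pi-\pi)$. Put $r=z-\log\bar\pi$. Integrating the Jacobian of the softmax gives $\pi-\bar\pi=\Sigma r$, where
$$\Sigma=\int_0^1\big(\operatorname{diag}(\pi^u)-\pi^u(\pi^u)^\top\big)\,du,\qquad \pi^u=\operatorname{softmax}(\log\bar\pi+ur).$$
Thus $r\leftarrow(I-\eta d^\pi(s)K\Sigma)\,r$. This matrix is row-stochastic, with diagonal entries at least $3/4$. So $\operatorname{osc}(r)$ never exceeds its initial value, which is at most $\log(1/\nu)$.

It follows that every entry of $\pi^u$ is at least $\nu^2$. Every entry of the matrix is then at least $\mu\lambda\nu^4/H$. Each step multiplies $\operatorname{osc}(r)$ by at most $1-\mu\lambda\nu^4/H$, and the choice of $N_0$ finishes the proof. ∎

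Algorithm 1 is therefore a hard run with tolerance $\xi$.

### C.2 Training within a Generation

Monotonicity for the tabular head is known (Agarwal et al., 2021; Liu et al., 2024). We need the following version with gains.

**Lemma C.2.** *Each training step weakly increases the value of every state. Training stops at some $t\le N+1/\tau$, and the proposal has return at least $J(\pi_N)-\zeta$.*

*Proof.* At a given state, a step from $\pi$ to $\pi'$ adds $u_a=\eta d^\pi(s)k_a\pi_aA_a\in[-1,1]$ to logit $a$. We have $\sum_a\pi_aA_a=0$, and $(e^u-1)/u\ge1/2$ on $[-1,1]$. Hence
$$\sum_a\pi'_aA_a=\frac{\sum_a\pi_a(e^{u_a}-1)A_a}{\sum_a\pi_ae^{u_a}}\ge\frac{\mu\lambda}{6H}\sum_a(\pi_aA_a)^2 .$$
By (3), all values are nondecreasing, and
$$J(\pi')-J(\pi)\ge\frac{\mu^2\lambda}{6H}\max_{s,a}\big(\pi(a|s)A^\pi(s,a)\big)^2.$$

Since $J\in[0,1]$, the stopping rule is met by time $N+1/\tau$. At the stopping time $t$, the last display gives $|\pi_t(a|s)A^{\pi_t}(s,a)|\le\zeta/(nH)$ for all $s$ and $a$. A most likely action has probability at least $1/n$, so its advantage is at least $-\zeta/H$. By (3), the proposal has return at least $J(\pi_t)-\zeta\ge J(\pi_N)-\zeta$. ∎

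**Lemma C.3.** *Suppose $\alpha:=A^x(s,y)>\varepsilon/H$ for some state $s$ and action $y$. If a student draws $U$ with $y\in U$ and $x(s)\notin U$, its proposal has return at least $J(x)+\mu\alpha/256$.*

*Proof.* Let $\pi_0$ be the policy after distillation. By Lemma C.1, in every state each action other than the incumbent's has probability in $[\nu/1.1,\,1.1\nu]$. By (4),
$$\|V^{\pi_0}-V^x\|_\infty\le2Hn\nu=\zeta\le\mu\alpha/512. \tag{9}$$

We claim that the value of some state rises by more than $\alpha/128$ during the first $N$ steps. Suppose not. Monotonicity and (9) give $\|V^{\pi_t}-V^x\|_\infty\le\alpha/64$ for $t\le N$. Writing $A_t(a)=A^{\pi_t}(s,a)$, we obtain
$$|A_t(a)-A^x(s,a)|\le\alpha/32\qquad(t\le N). \tag{10}$$

Define
$$w_t(a)=\pi_0(a|s)\,e^{z_t(s,a)-z_0(s,a)},\qquad Z_t=\sum_aw_t(a),\qquad \kappa_t=\frac{\eta\,d^{\pi_t}(s)}{Z_t}.$$
Then $\pi_t(a|s)=w_t(a)/Z_t$. For a fast action, $w_{t+1}(a)=w_t(a)e^u$, where $u=\kappa_tw_t(a)A_t(a)\in[-1,1]$.

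For $a=y$ we have $u\ge0$. The inequality $e^{-u}\le1-u/2$ on $[0,1]$ gives
$$\frac1{w_{t+1}(y)}\le\frac1{w_t(y)}-\frac{31\alpha}{64}\,\kappa_t .$$
Summing over $t$ and using $1/w_0(y)\le1.1/\nu$ yields
$$\sum_{t<N}\kappa_t\le\frac3{\alpha\nu}. \tag{11}$$

We next bound $Z_t$ for $t\le N$ by splitting the actions into three groups.

*Slow actions.* Their logits move by at most $\lambda N=1$. So $w_t(x(s))\le e$, and every other slow action has $w_t(a)\le1.1e\nu\le3\nu$.

*Fast actions with $A^x(s,a)\le\alpha/8$.* Using $e^{-u}\ge1-u$, (10) and (11),
$$\frac1{w_t(a)}\ge\frac1{1.1\nu}-\frac{5\alpha}{32}\cdot\frac3{\alpha\nu}\ge\frac1{3\nu}.$$

*The remaining fast actions.* Let $w_t^+$ be their total weight. By (10), each has $A_t(a)\ge3\alpha/32$. Also $A_t(x(s))\ge-\alpha/32$, because $A^x(s,x(s))=0$. Therefore
$$0=\sum_aw_t(a)A_t(a)\ge\frac{3\alpha}{32}\,w_t^+-\frac{e\alpha}{32}-3n\nu.$$
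Since $n\nu\le\alpha/1024$, this gives $w_t^+\le e/3+1/32<1$.

Altogether, $Z_t\le e+1+3n\nu\le4$. Hence
$$\sum_{t<N}\kappa_t\ge\frac{N\mu}{4H}\ge\frac{3H}{\varepsilon\nu}>\frac3{\alpha\nu},$$
which contradicts (11) and proves the claim.

No value decreases during training, so $J(\pi_N)\ge J(\pi_0)+\mu\alpha/128$. By (9) and Lemma C.2, the proposal has return at least
$$J(x)+\mu\alpha/128-2\zeta\ge J(x)+\mu\alpha/256.\qquad∎$$

### C.3 Proof of Theorem 3.1

Let $\Delta_g=J^*-J(x)$ after generation $g$. Selection makes this sequence nonincreasing.

If $\Delta_g>\varepsilon$, then (4) gives a pair $(s,y)$ with $A^x(s,y)\ge\Delta_g/H$, and necessarily $y\ne x(s)$. With conditional probability at least $p_B$, some student draws $y\in U$ and $x(s)\notin U$. Lemma C.3 then gives
$$\Delta_{g+1}\le\Big(1-\frac{\mu}{256H}\Big)\Delta_g.$$
Consequently, $Y_g=\Delta_g\mathbf 1\{\Delta_g>\varepsilon\}$ satisfies $\mathbb EY_{g+1}\le\big(1-\frac{\mu p_B}{256H}\big)\mathbb EY_g$. Since $Y_0\le1$, Markov's inequality gives
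$$\Pr(\Delta_G>\varepsilon)\le\frac1\varepsilon\exp\Big(-\frac{G\mu p_B}{256H}\Big)\le\beta.$$
The bound on the number of steps follows from Lemma C.2. ∎
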